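\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,tikz}
\usepackage[round]{natbib}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\de}{de}
\DeclareMathOperator{\Var}{Var}
\newcommand{\cn}{\mathrm{cn}}
\newcommand{\G}{\mathcal{G}}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Selecting efficient subsets of the optimal adjustment set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal adjustment set $O$ of a causal graph is at least as efficient as any valid adjustment set $A$, but one may wish to use only part of it. The main theoretical result of Hu and van der Pas (2025) says that any valid subset of $O$ containing $\de(A)\cap O$ will do. A graph with four vertices shows that this is false. We replace $\de(A)\cap O$ by a set $O_A$, computable in linear time, and give a short proof that every subset of $O$ containing $O_A$ is valid and at least as efficient as $A$. We also show that no other subset of $O$ has these properties, so the correction is the best possible.
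\end{abstract}

\section{Introduction}

When the effect of a treatment $x$ on an outcome $y$ is estimated by covariate adjustment, a causal \emph{directed acyclic graph} (DAG) may offer exponentially many valid adjustment sets, with different variances. \citet{hu} have to choose among them in each of many sampled DAGs, and they search only within the optimal adjustment set $O$. Their justification is their Proposition 3.4. We regard it as their main result, since it supplies the candidates for their algorithm and is the result emphasized in their discussion. It asserts the following.

\begin{claim}
If $A$ and $B$ are valid adjustment sets with $\de(A)\cap O\subseteq B\subseteq O$, then $B$ is at least as efficient as $A$.
\end{claim}

The Claim cannot be proved as stated, because it fails in the DAG of Figure \ref{fig:counter}. Our goal is a simple proof of as much of it as is true.

\begin{figure}[ht]
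\centering
\begin{tikzpicture}[rv/.style={circle,draw,thick,minimum size=7mm,inner sep=0.8mm},node distance=16mm,>=stealth]
\node[rv] (x) {$x$};
\node[rv,right of=x] (y) {$y$};
\node[rv,right of=y] (o) {$o$};
\node[rv,right of=o] (a) {$a$};
\draw[->,very thick,blue] (x)--(y);
\draw[->,very thick,blue] (o)--(y);
\draw[->,very thick,blue] (o)--(a);
\end{tikzpicture}
\caption{The Claim fails for $A=\{a\}$ and $B=\emptyset$.}
\label{fig:counter}
\end{figure}

\textbf{Related work on the optimal set}. The case $B=O$ is the optimality theorem of \citet{henckel} for linear models and of \citet{rs} for non-parametric models. Our closing step, which compares two sets through their union, is the idea behind their comparison criteria. \citet{witte} show that $O\cup\{x\}$ is the parent set of $y$ once the other forbidden vertices are projected out. We use this viewpoint, and Lemma \ref{lem:valid}, which we prove directly, can also be deduced from their Propositions 8 and 10. For graphs with hidden variables, \citet{kim} characterize when an optimal set exists.

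\textbf{Related work on subsets of the optimal set}. \citet{rs} find a set $O_{\min}\subseteq O$ that is optimal among the minimal valid sets. \citet{ssr} describe it as the vertices of $O$ met first by paths from the treatment in an undirected graph. Our set $O_A$ follows the same idea, with the vertices of $A$ as additional starting points. \citet[Theorem 3.13(iii)]{henckel} show that, under faithfulness, no proper subset of $O$ attains the variance of $O$; this is the case $A=O$ of our converse. The converse uses a model supported on one connecting walk, a device from the completeness proof for d-separation \citep{gp}.

\textbf{Our contribution}. For a valid set $A$ and any $B\subseteq O$, we prove that
\[
B \text{ is valid and at least as efficient as } A
\quad\Longleftrightarrow\quad O_A\subseteq B .
\]
The implication from right to left replaces the Claim. It covers every pair $(A,B)$ for which the Claim holds, and the validity of $B$ becomes a conclusion. The argument of \citet{hu} is a case analysis of paths followed by an appeal to the comparison theorem of \citet{henckel}. Ours uses one observation about walks and the fact that conditioning reduces variance. It assumes neither that comparison theorem nor the validity or optimality of $O$.

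\textbf{Assumptions}. There is one treatment and one outcome, and all variables are observed. As is usual in results on $O$, we take $x$ to be an ancestor of $y$. The remaining case is settled in Remark \ref{rem:null}.

Section \ref{sec:prelim} gives the definitions and the counterexample, Section \ref{sec:main} the proofs, and Section \ref{sec:alg} a consequence for computation.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions}

Let $\G$ be a DAG. We write $\pa$, $\an$ and $\de$ for parents, ancestors and descendants, each vertex being its own ancestor and descendant.

A \emph{walk} may follow edges in either direction and may repeat vertices. An interior occurrence of a vertex is a \emph{collider} if both neighbouring edges of the walk point into it. A walk is \emph{open given $Z$} if its colliders lie in $Z$ and its other interior occurrences lie outside $Z$. We use the standard walk form of d-separation \citep{shachter}: for disjoint sets $S,T,Z$, we have $S\perp T\mid Z$ exactly when no walk from $S$ to $T$ is open given $Z$. Separations refer to $\G$ unless stated otherwise.

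\begin{definition}
Let $\cn$ be the set of vertices other than $x$ on directed paths from $x$ to $y$, and let $F=\de(\cn)$. The \emph{forbidden} vertices are those of $F\cup\{x\}$. The \emph{optimal adjustment set} is $O=\pa(\cn)\setminus(F\cup\{x\})$.
\end{definition}

Thus $x\notin F$, $y\in\cn$ and $\cn=F\cap\an(y)$. In particular,
\begin{equation}\label{eq:parents}
\pa(\cn)\subseteq \cn\cup O\cup\{x\}.
\end{equation}

We define validity in the form due to \citet{zander}, which is also Definition 2.4 of \citet{hu}.

\begin{definition}
Let $\G^{pd}$ be $\G$ without the edges from $x$ into $\cn$. A set $Z$ of vertices other than $x,y$ is \emph{valid} if it has no forbidden vertex and $x\perp y\mid Z$ in $\G^{pd}$.
\end{definition}

The next set takes the place of $\de(A)\cap O$.

\begin{definition}
For a set $A$, let $O_A$ consist of $A\cap O$ and of all $o\in O$ that can be reached from $(A\cup\{x\})\setminus O$ by a walk open given $O$.
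\end{definition}

For every $B\subseteq O$,
\begin{equation}\label{eq:sep}
O_A\subseteq B
\quad\Longleftrightarrow\quad
A\cap O\subseteq B \ \text{ and }\ (A\cup\{x\})\setminus B\ \perp\ O\setminus B\ \mid\ B .
\end{equation}
Indeed, both sides require $A\cap O\subseteq B$, and then $(A\cup\{x\})\setminus O=(A\cup\{x\})\setminus B$. A walk from this set to $O\setminus B$ can be stopped at its first visit to $O\setminus B$, and the stopped walk is open given $O$ exactly when it is open given $B$.

\subsection{Linear set-up}

In a \emph{linear model} on $\G$, each variable $w$ is a linear combination of its parents plus an error $\varepsilon_w$. The errors are independent and centred, with positive finite variances. For valid $Z$, the least squares estimator of the total effect has asymptotic variance
\begin{equation}\label{eq:avar}
v(Z)=\frac{\Var(y\mid x,Z)}{\Var(x\mid Z)},
\end{equation}
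where $\Var(\cdot\mid\cdot)$ is the residual variance of linear regression \citep[Proposition 3.1]{henckel}. We call $B$ \emph{at least as efficient as} $A$ if $v(B)\le v(A)$ in every linear model on $\G$.

Since \eqref{eq:avar} depends only on covariances, we may take the errors to be Gaussian. Residual variances are then conditional variances, and d-separation implies conditional independence.

\subsection{Why not the descendants?}

In Figure \ref{fig:counter} we have $O=\{o\}$. The sets $A=\{a\}$ and $B=\emptyset$ are valid and $\de(A)\cap O=\emptyset$, so the hypotheses of the Claim hold. With all coefficients and error variances equal to one,
\[
v(B)=1+\Var(o)=2,\qquad v(A)=1+\Var(o\mid a)=\tfrac32 .
\]
In fact $v(A)<v(B)$ whenever both edges out of $o$ have non-zero coefficients. The variable $a$ carries information about $o$ without being its ancestor.

The proof in \citet{hu} treats a path as blocked once it has a non-collider in $O$, although only the subset $B$ is conditioned on. Here the path $a\leftarrow o\to y$ stays open.

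\section{Adjustment sets inside the optimal set}\label{sec:main}

\subsection{Valid sets}

We start with an observation. Suppose that $Z\cap F=\emptyset$.
\begin{itemize}
\item[$(*)$] If a walk open given $Z$ starts outside $F$ and enters $F$, then it is directed from the entering edge onwards and stays in $F$.
\end{itemize}
This holds because no edge points out of $F$ and the walk has no collider in $F$.

\begin{lemma}\label{lem:valid}
A set $Z$ with no forbidden vertex is valid if and only if $x\perp O\setminus Z\mid Z$.
\end{lemma}

\begin{proof}
By $(*)$, a walk from $x$ to $o\in O\setminus Z$ that is open given $Z$ avoids $F$, so it lies in $\G^{pd}$. Appending a directed path from $o$ through $\cn$ to $y$ gives an open walk from $x$ to $y$ in $\G^{pd}$.

Conversely, by $(*)$, an open walk from $x$ to $y$ in $\G^{pd}$ enters $F$ by an edge $w\to c$ with $c\in F\cap\an(y)=\cn$. This edge belongs to $\G^{pd}$, so $w\ne x$ and $w\in O$. As a non-collider, $w\notin Z$. The walk up to $w$ is thus an open walk from $x$ to $O\setminus Z$.
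\end{proof}

\subsection{Efficient sets}

We can now prove the corrected Claim.

\begin{proposition}\label{prop:main}
If $A$ is valid and $O_A\subseteq B\subseteq O$, then $B$ is valid and at least as efficient as $A$.
\end{proposition}

\begin{proof}
The set $B$ is valid by \eqref{eq:sep} and Lemma \ref{lem:valid}. By \eqref{eq:parents}, substituting the equations of the vertices of $\cn$ into one another gives
\[
y=\tau x+u+e,
\]
where $u$ is a linear combination of $O$ and $e$ is a linear combination of the errors at $\cn$. The variables outside $F$ are jointly independent of $e$. Hence $\Var(y\mid x,Z)=\Var(e)+\Var(u\mid x,Z)$ for $Z=A$ and $Z=B$. Now
\begin{align*}
\Var(u\mid x,B)&=\Var(u\mid x,A,B)\le\Var(u\mid x,A),\\
\Var(x\mid A)&=\Var(x\mid A,B)\le\Var(x\mid B).
\end{align*}
The first equality follows from \eqref{eq:sep}. The second follows from Lemma \ref{lem:valid} applied to $A$, since $B\subseteq O$. By \eqref{eq:avar}, $v(B)\le v(A)$.
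\end{proof}

\begin{remark}
The conclusion also holds non-parametrically. For a treatment with finitely many values and valid sets $A,B$, \citet[Theorem 1]{rs} show that non-parametric adjustment for $B$ has asymptotic variance no larger than adjustment for $A$, provided that
\[
x\perp B\setminus A\mid A\qquad\text{and}\qquad y\perp A\setminus B\mid B\cup\{x\}.
\]
The first separation follows from Lemma \ref{lem:valid}. For the second, take a walk from $A\setminus B$ to $y$ that is open given $B\cup\{x\}$. By $(*)$ and \eqref{eq:parents}, it enters $F$ from some $w\in O\setminus B$. Keep the part up to $w$, starting from the last visit to $x$ if there is one. This part is open given $B$, which contradicts \eqref{eq:sep}.
\end{remark}

\subsection{No other subset will do}

The next result is not needed for Proposition \ref{prop:main}. It shows that nothing true has been lost in correcting the Claim.

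\begin{proposition}\label{prop:converse}
Let $A$ and $B\subseteq O$ be valid, with $O_A\not\subseteq B$. Then $v(A)<v(B)$ in some linear Gaussian model on $\G$.
\end{proposition}

\begin{proof}
We build a model in which $y$ is nearly equal to a member of $A$ that $B$ cannot predict exactly.

Lemma \ref{lem:valid} gives $x\perp O\setminus B\mid B$. By \eqref{eq:sep}, there is therefore a walk $\pi$ from some $a\in A\setminus B$ to some $o\in O\setminus B$ that is open given $B$, possibly of length zero. It avoids $x$ by the same separation, and it avoids $F$ by $(*)$. Choose $\pi$ with the fewest colliders. Call these $b_1,\dots,b_k$ in order, and put $b_0=a$ and $b_{k+1}=o$. Then $\pi$ consists of sections
\[
b_i\leftarrow\cdots\leftarrow t_i\to\cdots\to b_{i+1},\qquad i=0,\dots,k,
\]
where $t_i\notin B$, and $t_0=a$ and $t_k=o$ are allowed.

Let $H$ be the subgraph traced by $\pi$. No edge of $H$ points out of a vertex of $B$. So a directed path in $H$ from $t_i$ to $b_j$ with $j\notin\{i,i+1\}$ could replace the part of $\pi$ between them, giving an open walk with fewer colliders. Hence $t_i$ is an ancestor of $b_j$ in $H$ exactly when $j\in\{i,i+1\}$. In particular, the $t_i$ are distinct.

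Give coefficient one to the edges of $H$ and zero to all other edges between vertices outside $F$. Let the error variance be one at $x,t_0,\dots,t_k$ and $\delta$ elsewhere. At $\delta=0$, each $b_j$ is a combination, with positive coefficients, of those $\varepsilon_{t_i}$ with $i\in\{j-1,j\}$ and $0\le i\le k$. Solving from either end shows that both $(b_0,\dots,b_k)$ and $(b_1,\dots,b_{k+1})$ are bases of the span of $\varepsilon_{t_0},\dots,\varepsilon_{t_k}$. Thus, at $\delta=0$,
\[
\kappa:=\Var(a\mid b_1,\dots,b_k)>0
\qquad\text{and}\qquad
a=\sum_{j=1}^{k+1}\gamma_jb_j
\]
for some constants $\gamma_j$.

Next give coefficient one to the edges within $\cn$, so that each vertex of $\cn$ has a positive total effect on $y$. The vertices $b_1,\dots,b_{k+1}$ are distinct members of $O$, so we can choose an edge from each into $\cn$. Set all remaining coefficients to zero, and scale the chosen edges so that
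\[
y=\sum_{j=1}^{k+1}\gamma_jb_j+e,
\]
where $e$ is a fixed combination of the errors at $\cn$. Every edge at $x$ or at a vertex of $B\setminus\{b_1,\dots,b_k\}$ now has coefficient zero. As $\delta\to0$, therefore,
\[
v(A)=\Var(y\mid A)\le\Var(y-a)\to0,
\qquad
v(B)=\Var(y\mid b_1,\dots,b_k)\to\kappa .
\]
The second limit holds because the covariance matrix of $b_1,\dots,b_k$ is non-singular at $\delta=0$. Any small enough $\delta>0$ gives the required model.
\end{proof}

The strict inequality survives small changes of the parameters, so it also holds in models with no zero coefficient.

\begin{example}
In Figure 3 of \citet{hu}, $O=\{4,8,9\}$ and $A=\{6,7\}$. The walks $7\to5\to4$ and $7\leftarrow8$ give $O_A=\{4,8\}$, which is the set proposed there.

In their Figure 1, $O=\{3,7\}$, and the sets $A=\{5,6\}$ and $B=\{3\}$ satisfy the hypotheses of the Claim. The edge $6\leftarrow7$ puts $7$ in $O_A$, so the Claim fails in that graph too.
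\end{example}

\begin{remark}\label{rem:null}
If $x$ is not an ancestor of $y$, then $O=\emptyset$, and the only candidate is $B=\emptyset$. Suppose that it is valid, that is, $x\perp y$. Then it is at least as efficient as a valid set $A$ exactly when $A\perp y$. Indeed, if $A\perp y$, both numerators in \eqref{eq:avar} equal $\Var(y)$, while $\Var(x\mid A)\le\Var(x)$. Otherwise some path without colliders joins $A$ to $y$, and it avoids $x$ because $x\perp y$. Coefficient one on this path and zero elsewhere gives $v(A)<v(\emptyset)$.
\end{remark}

\section{Algorithmic considerations}\label{sec:alg}

Whether an open walk can be extended by an edge depends only on its last vertex and the direction of its last edge. One search over these pairs, as in \citet{shachter}, computes $O_A$ in time linear in the size of $\G$. Taking $A=\emptyset$ decides the validity of all subsets of $O$ at once.

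\begin{corollary}
A set $B\subseteq O$ is valid if and only if $O_\emptyset\subseteq B$.
\end{corollary}

\begin{proof}
Combine Lemma \ref{lem:valid} with \eqref{eq:sep}, which does not require $A$ to be valid.
\end{proof}

Hence $O_\emptyset$ is the set $O_{\min}$ of \citet{rs}. The algorithm of \citet{hu} tests each set $O\setminus\{o\}$ separately in every sampled DAG. A single search can replace these tests, since $O\setminus\{o\}$ is valid exactly when $o\notin O_\emptyset$.

\section{Discussion}

Proposition 3.4 of \citet{hu} is false as stated, but the strategy it was meant to support is sound: every valid set $A$ is matched or improved by a subset of $O$. The subsets that achieve this in all linear models are exactly those between $O_A$ and $O$. The error concerns only the efficiency guarantee, as their algorithm checks the validity of each candidate separately. Their results on local changes of the graph and on the behaviour of the sampler are separate, and we have neither used nor reproved them.

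\end{document}
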